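# Mixing Time Bounds on the Tolerable Gain Mismatch in Leader-follower Tracking with Unmatched Uncertain Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking protocol of Cheng and Ugrinovskii for systems with linear dynamic uncertain coupling requires all followers to use one feedback gain. This paper determines how far that requirement can be relaxed. Suppose that the coupling is unmatched, that the subsystem has a nonnegative real eigenvalue visible to the coupling, and that a single-subsystem $H_\infty$ condition holds. Then, on every connected communication graph of bounded degree, the tolerable mismatch, relative to the norm of the gain, is of the order of the reciprocal mixing time of the graph. Here the leader position and the bounded-degree physical graph are the least favourable ones, and the nominal gain is the best one. The order is $N^{-2}$ on chains and $1/\log N$ on expanders. The obstruction also applies to calibration errors in any finite-dimensional linear time-invariant controller, even a centralized one. With matched coupling, a fixed mismatch is tolerable on all graphs. Finally, a chain is constructed on which the gain averaging algorithm of Cheng and Ugrinovskii needs at least order $N^{3/2}$ rounds before its gains achieve tracking.

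**Keywords:** Large-scale systems, leader-follower tracking, integral quadratic constraints, controller fragility, mixing time.

## 1 Introduction

Consensus protocols for identical subsystems are usually designed with a common gain. Cheng and Ugrinovskii (2015) take this approach for subsystems which communicate over one graph and interact physically over another, through an uncertain operator satisfying an integral quadratic constraint (IQC). In their distributed design, each follower solves a linear matrix inequality (LMI), and the solutions are averaged over the network. The gains agree only in the limit. Since the averaging must stop, and since gains are never implemented exactly, one needs to know how close the agreement must be.

Sensitivity to controller coefficients is known as fragility (Keel and Bhattacharyya, 1997). For networks, the closest impossibility result known to us is that of Tegling, Bamieh and Sandberg (2023). They show that high-order consensus with fixed gains loses stability on large bounded-degree leader-follower networks. That instability can be removed by retuning the gains as the network grows. Barkai and Morărescu (2026) show that arbitrarily small transmission delays destroy synchronization to a prescribed periodic trajectory. Their mechanism is the loss of the Laplacian null space, which gain errors preserve. On the positive side, Shen, Wang and Fang (2022) give sufficient conditions for physically uncoupled agents to tolerate uncertain controller and sensor sensitivities.

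The limitation found here has a different source, and retuning does not remove it. Coupling which does not enter through the control channel creates differences between communicating neighbours that feedback cannot cancel. With a common gain, the responses to these differences balance across the network. With unequal gains they leave a residue, which the slow modes of the communication graph amplify and return to the physical links.

The paper makes three contributions. The first two assume unmatched coupling and a nonnegative real eigenvalue visible to the coupling.

1. For any pair of graphs and any finite-dimensional linear time-invariant controller, we bound the set of tolerable calibration errors. The bound does not depend on the controller.
2. For bounded-degree graphs, under a single-subsystem $H_\infty$ condition, we show that the best mismatch tolerance against the worst physical graph has the order of the reciprocal mixing time. This holds up to constants for the worst leader position, and up to a factor $\log N$ for every position. In particular, the tolerance tends to zero on every growing bounded-degree family. For matched coupling it does not.
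3. We construct a chain of double integrators, and feasible initial LMI solutions, for which averaging needs at least order $N^{3/2}$ rounds. Broadcasting one solution takes fewer than $N$ rounds.

The proofs use the maximum principle for the spectral radius (cf. Boyd and Desoer, 1985), an inequality of Pólya (1928), and a characterization of mixing times due to Aldous (1982).

Section 2 sets up the problem and Section 3 states the main results. Section 4 concerns the averaging algorithm, Section 5 gives an example, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix or the $L_2$ norm of a signal, and $\|\cdot\|_1$ for the $\ell_1$ norm and its induced norm. The spectral radius is $\rho$. The vectors $\mathbf 1$, $\mathbf 1_U$ and $\mathbf 1_j$ are the indicators of all nodes, of a set $U$ and of a node $j$.

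### 2.1 Interconnection and communication graphs

Node $0$ is the leader and nodes $1,\dots,N$ are the followers, $N\ge2$. Two simple undirected graphs are given on these $N+1$ nodes. The physical graph $\mathcal G$ has Laplacian $F$. The communication graph $\mathcal C$ is connected and has Laplacian $L$. The neighbours of node $0$ in $\mathcal C$ are the pinned followers. Degree bounds always include the leader.

Delete row and column $0$ from $L$ and $F$ to obtain $H>0$ and $F_0$, and put
$$M=(I+\mathbf 1\mathbf 1')F_0,\qquad \Gamma=HMH^{-1}.$$
In the notation of Cheng and Ugrinovskii (2015), $H=\mathcal L^c+G$ and $M=\mathcal L_0^\phi+D+\bar D$. If the leader has no physical links, then $M=F_0$.

Let $\lambda$ be the least positive eigenvalue of $L$, let $L^+$ be its pseudoinverse, and let $\Pi=I-\mathbf 1\mathbf 1'/(N+1)$. Define
$$t_{\rm mix}=\min\{t:\|e^{-tL}\Pi\|_1\le 1/2\},\qquad t_0=\|L^+\mathbf 1_0\|_1+1/\lambda .$$
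Thus $t_{\rm mix}$ is the total variation mixing time of the random walk with generator $-L$. Submultiplicativity and the Cauchy–Schwarz inequality give, respectively,
$$\int_0^\infty\|e^{-tL}\Pi\|_1\,dt\le 3t_{\rm mix},\qquad t_{\rm mix}\le \lambda^{-1}\ln(2\sqrt{N+1}).\tag{1}$$

The mixing time of a finite irreducible reversible continuous-time chain is within universal constant factors of $\max_{i,k}\sum_j|Z_{ij}-Z_{kj}|$, where $Z$ is its fundamental matrix (Aldous, 1982; Aldous and Fill, 2002, Chapter 4). Here $Z=L^+$, so for a universal constant $c_A$,
$$t_{\rm mix}\le c_A\max_j\|L^+\mathbf 1_j\|_1.\tag{2}$$

### 2.2 Problem formulation

The subsystems are
$$\dot x_i=Ax_i+B_1u_i+B_2\sum_{j:\{i,j\}\in\mathcal G}\varphi(x_j-x_i),\qquad u_0=0,$$
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. Throughout, $(A,B_1)$ is stabilizable and $B_1$ has full column rank. The coupling belongs to the class $\Xi_0$ of causal linear operators on $L_{2e}$ such that
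$$\int_0^t|\varphi(y)|^2\le\int_0^t|Cy|^2\quad\text{for all } y \text{ and } t .$$
Cheng and Ugrinovskii impose this IQC along a sequence $t_l\to\infty$. Truncating $y$ shows that the class is the same.

Follower $i$ measures $\zeta_i=\sum_{j:\{i,j\}\in\mathcal C}(x_i-x_j)$. The errors $e_i=x_i-x_0$ satisfy
$$\dot e=(I\otimes A)e+(I\otimes B_1)u-(M\otimes B_2)\varphi(e),\qquad \zeta=(H\otimes I)e,\tag{3}$$
where $\varphi$ acts on each $e_i$ separately. We allow each follower its own gain, $u_i=K_i\zeta_i$. The gains are said to *track* if, for every $e(0)$,
$$\sup_{\varphi\in\Xi_0}\int_0^\infty\big(e'(H\otimes Q)e+u'(I\otimes R)u\big)\,dt<\infty ,$$
where $Q,R>0$. This is equivalent to $\sup_\varphi\|e\|<\infty$. For equal gains it is Problem 1 of Cheng and Ugrinovskii (2015).

Let $\delta(\mathcal C,\mathcal G)$ be the supremum of those $\delta\ge 0$ for which there is a matrix $K$ such that all gains with
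$$\|K_i-K\|\le\delta\|K\|,\qquad i=1,\dots,N,$$
track. Set it to zero if there is no such $\delta$. The nominal gain $K$ may depend on both graphs and may be arbitrarily large.

**Problem 1.** For $d\ge1$, find the order of the *mismatch tolerance*
$$\delta_d(\mathcal C)=\min\{\delta(\mathcal C,\mathcal G):\mathcal G\text{ has maximum degree at most }d\}.$$

The first assumption below is used for the negative results and the second for the positive one.

**Assumption 1.** (i) There are a real $\alpha\ge0$ and a real unit vector $a$ with $Aa=\alpha a$ and $Ca\ne0$. (ii) The coupling is unmatched: $\operatorname{Im}B_2\not\subseteq\operatorname{Im}B_1$.

**Assumption 2.** Some $K_s$ makes $A+B_1K_s$ Hurwitz with $\|C(sI-A-B_1K_s)^{-1}B_2\|_\infty<1/(2d)$.

**Remark 1.** Both assumptions hold, for every $d$ and every $\sigma>0$, for the double integrator
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad B_2=\begin{bmatrix}1\\0\end{bmatrix},\quad C=[\,\sigma\ \ 0\,].\tag{4}$$
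Indeed, $K_s=-[\omega^2\ \ 2\omega]$ gives the norm $2\sigma/\omega$.

Under Assumption 1, choose $\ell$ with $\ell'B_1=0$ and $\ell'B_2\neq0$. By stabilizability, $v'=\ell'(\alpha I-A)$ is nonzero. Scale $\ell$ so that $|v|=1$, and put
$$E=av',\qquad \chi=|Ca|\,|B_2'\ell|>0 .$$
Then $\|E\|=1$, and $E^2=0$ because $v'a=0$.

## 3 The Main Results

### 3.1 A necessary condition for arbitrary linear controllers

**Theorem 1.** *Let Assumption 1 hold. Let $\Delta=\operatorname{diag}(\Delta_i)$ be real, with $\rho(\Delta\Gamma)>0$. Fix any proper finite-dimensional linear time-invariant controller which computes $u$ from the miscalibrated measurements*
$$(I+\tau\Delta_iE)\zeta_i,\qquad i=1,\dots,N.$$
*Then for all real $\tau$ outside a set of Lebesgue measure at most*
$$\frac{4}{\chi\,\rho(\Delta\Gamma)},$$
*there are $\varphi\in\Xi_0$ and an initial state for which the state of the closed loop formed with (3) is not in $L_2$. The coupling $\varphi$ can be taken to be a constant matrix times a pure delay.*

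The controller may be centralized, and may be designed with knowledge of both graphs and of $\Delta$.

**Remark 2.** If the two graphs coincide and have degree at most $h$, then $\Gamma=H(I+\mathbf 1\mathbf 1')$ and $\|\Gamma\|_1\le 3h$. The bound then does not shrink with $N$. The obstruction therefore comes from the two-graph structure of the model.

### 3.2 The order of the mismatch tolerance

The next lemma shows that $\rho(\Delta\Gamma)$ can be made large with at most one physical link per follower.

**Lemma 1.** *If $\mathcal C$ has maximum degree at most $h$, then there are a matching $\mathcal G$ among the followers and a diagonal $\Delta$ with entries in $[0,1]$ such that*
$$1+\rho(\Delta\Gamma)\ge\frac{t_0}{23(h+1)^2}.$$

**Theorem 2.** *Let $\mathcal C$ have maximum degree at most $h$, and let $d\ge1$.*

*(a) Under Assumption 1,*
$$\delta_d(\mathcal C)\le\frac{23(h+1)^2(1+2/\chi)}{t_0}.$$

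*(b) Under Assumption 2, there is $c>0$, depending only on $A,B_1,B_2,C$ and $d$, such that*
$$\delta_d(\mathcal C)\ge\frac{c}{h\,t_{\rm mix}}.$$
*One nominal gain, of norm $O(Nt_{\rm mix})$, achieves this for all physical graphs of degree at most $d$.*

*(c) If $\operatorname{Im}B_2\subseteq\operatorname{Im}B_1$, there is $c>0$, depending only on the subsystem, such that $\delta(\mathcal C,\mathcal G)\ge c$ for all pairs of graphs, of any degrees.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ have maximum degree at most $h$. The constants implied below depend on the subsystem, $h$ and $d$.*

*(i) If the leader is at a node $j$ maximizing $\|L^+\mathbf 1_j\|_1$, then*
$$\delta_d(\mathcal C)\asymp 1/t_{\rm mix}.$$
*Hence this is the order for the worst leader position on every graph, and for every position on a vertex-transitive graph.*

*(ii) For every leader position,*
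$$1/t_{\rm mix}\lesssim\delta_d(\mathcal C)\lesssim\min\{\lambda,\,1/\log N\}\lesssim(\log N)/t_{\rm mix}.$$

*(iii) For every leader position, $\delta_d(\mathcal C)$ has order $N^{-2}$ on paths and cycles, and $N^{-2/D}$ on $D$-dimensional grids with equal sides. On expanders with $\lambda\ge\lambda_0>0$ it has order $1/\log N$, with constants also depending on $\lambda_0$.*

### 3.3 Extension to random errors

The errors need not be chosen by an adversary.

**Corollary 2.** *Let Assumption 1 hold, and let $\Delta$ be real diagonal with $\|\Delta\|\le1$ and $\rho(\Delta\Gamma)>0$. Let $K\ne0$, $\delta>0$ and $K_i=K+\delta\|K\|Z_i$, where all entries of the matrices $Z_i$ are independent standard normal variables. Then the gains fail to track outside an event of probability at most*
$$\frac{2\sqrt{N(1+p\delta^2)}}{\chi\,\delta\,\rho(\Delta\Gamma)}.$$

On a chain with the physical graph of Lemma 1, $\rho(\Delta\Gamma)\gtrsim N^2$ for large $N$. Independent errors of size $\delta\gg N^{-3/2}$ then destroy tracking with probability tending to one, whatever the nominal gain.

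## 4 The Computational Algorithm

In the distributed design of Cheng and Ugrinovskii (2015, Section 3.2), each follower finds $Y>0$ and $\pi_1,\pi_2>0$ satisfying an LMI equivalent to
$$\begin{aligned}AY+YA'&-\frac{\underline\lambda^2}{\bar\lambda^2}B_1R^{-1}B_1'+\Big(\frac{q_1^2}{\pi_1}+\frac{q_2^2}{\pi_2}\Big)B_2B_2'\\&+Y\big(\bar\lambda Q+(\pi_1+(N-1)\pi_2)C'C\big)Y<0 .\end{aligned}\tag{5}$$
Here $\underline\lambda$ and $\bar\lambda$ are the extreme eigenvalues of $H$. With $M$ written in an orthonormal eigenbasis of $H$, $q_1$ is the largest modulus of a diagonal entry, and $q_2$ is the largest Euclidean norm of the off-diagonal part of a row.

The followers then iterate
$$Y_i^{(t+1)}=Y_i^{(t)}+\beta\sum_{j\ge1:\{i,j\}\in\mathcal C}\big(Y_j^{(t)}-Y_i^{(t)}\big),$$
and likewise for $1/\pi_1$ and $1/\pi_2$. On a chain the permitted step sizes are $0<\beta<1/2$. Stopping after $t$ rounds gives the gains
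$$K_i^{(t)}=-\underline\lambda\bar\lambda^{-2}R^{-1}B_1'\big(Y_i^{(t)}\big)^{-1}.$$
By convexity, every follower holds a feasible solution at every round. The next result shows that this does not make early stopping safe.

**Theorem 3.** *Take the subsystem (4) with $\sigma=1$, any $Q,R>0$, and the communication path $0,1,\dots,N$. There is an absolute constant $c>0$ with the following property. For all large $N$, there are a physical matching and feasible initial solutions of (5), with common multipliers, such that the gains $K_i^{(t)}$ fail to track for every $\beta\in(0,1/2)$ and every $t\le cN^{3/2}$.*

*In each case, the error system has a nonzero equilibrium for a static coupling $\varphi(y)=\theta Cy$ with $0<\theta<1$.*

## 5 Example

Let the physical graph be the ring $0,1,\dots,N,0$, as in the example of Cheng and Ugrinovskii (2015), and let the communication graph be the path $0,1,\dots,N$. Their pendulums have matched coupling and fall under Theorem 2(c). Replace them by the subsystem (4) with $\sigma=2/9$, and let $K_i=-k[\,1\ \ r_i\,]$.

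If all $r_i=1$, the gains track for all large $k$. Indeed, with $S=[1\ \ 1]$ and coupling input $w$, the first coordinate $z$ of a subsystem obeys $\dot z=-z+Sx+w$. So estimate (9) of the Appendix holds with $\gamma=2/9<1/4$, and the proof of Theorem 2(b) applies.

Now change a single entry, $r_N=1+\tau$, and take $\varphi(y)=-Cy$. A nonzero equilibrium exists exactly when $I-\sigma\operatorname{diag}(r_i)\Gamma$ is singular. We have $H^{-1}\mathbf 1_N=(1,\dots,N)'$ and $F(0,1,\dots,N)'=(N+1)(\mathbf 1_N-\mathbf 1_0)$. By the determinant formula for a rank-one update, the condition becomes
$$\tau\sigma(N+1)\,(\mathbf 1_N-\mathbf 1_{N-1})'(I-\sigma F)^{-1}(\mathbf 1_N-\mathbf 1_0)=1 .$$
The entries of $(I-\sigma F)^{-1}$ at ring distance $j$ are $3(q^j+q^{N+1-j})/(1-q^{N+1})$, where $q=-1/2$. Hence tracking fails at
$$\tau=\frac{2}{3(N+1)}\cdot\frac{1-q^{N+1}}{1+q^{N-1}} .$$
This is an error of about $3.2\%$ in one entry of one gain for $N=20$, and about $0.33\%$ for $N=200$. It does not depend on $k$.

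## 6 Conclusions

Under Assumptions 1 and 2, on bounded-degree graphs, the common gain requirement can be relaxed to a relative mismatch of order $1/t_{\rm mix}$. For the worst physical graph and leader position it can be relaxed no further. Better design conditions cannot change this order, because the upper bound holds for every gain. It can be improved by a faster-mixing communication graph, or by placing the actuators so that the coupling is matched.

The negative results measure errors relative to the norm of the gain. They do not cover adaptive controllers, or subsystems whose only non-decaying modes are oscillatory. For a prescribed leader on a general graph, a gap of at most a factor $\log N$ remains.

## 7 Appendix

### 7.1 Proof of Theorem 1

We use the identity $\rho(X)=\limsup_k|\operatorname{tr}X^k|^{1/k}$. We also use Pólya's inequality: if $f$ is a monic polynomial of degree $k$, then $\{\tau\in\mathbb R:|f(\tau)|\le y\}$ has measure at most $4(y/2)^{1/k}$.

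Put $b=B_2'\ell/|B_2'\ell|$ and $\hat c=Ca/|Ca|$. Replace the coupling term in the equation for $e_i$ by $B_2bw_i$, with scalar inputs $w_i$, and let $z_i=\hat c'Ce_i$. Write the resulting closed loop as
$$\dot\xi=\mathsf A_\tau\xi+\mathsf Bw,\qquad z=\mathsf C\xi,$$
and let $T_\tau(s)$ be its transfer matrix. Define
$$\Theta=\{\tau:\mathsf A_\tau\text{ is Hurwitz and }\rho(T_\tau(\alpha)M)\le1\}.$$

*Step 1: tolerable errors lie in $\Theta$.* For $0\le\theta\le1$ and $t_d\ge0$, the operator $\varphi(y)(t)=\theta b\hat c'Cy(t-t_d)$, with $y=0$ at negative times, belongs to $\Xi_0$. It closes the loop by $w(t)=-\theta Mz(t-t_d)$. Suppose that $\xi\in L_2$ for all these operators and all initial states. Taking $\theta=0$ shows that $\mathsf A_\tau$ is Hurwitz.

Suppose $T_\tau(\mathrm i\omega)M$ has an eigenvalue $\nu$ with $|\nu|>1$. By continuity we may take $\omega\ne0$. Choose $\theta$ and $t_d$ with $\theta e^{-\mathrm i\omega t_d}=-1/\nu$. Then
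$$D(s)=sI-\mathsf A_\tau+\theta e^{-st_d}\mathsf BM\mathsf C$$
has a left null vector $l^*\ne0$ at $s=\mathrm i\omega$.

At $s=\mathrm i\omega+\epsilon$, the Laplace transform of $\xi$ satisfies $D(s)\hat\xi(s)=\xi(0)$ and $|\hat\xi(s)|\le\|\xi\|/\sqrt{2\epsilon}$. Also $l^*D(s)=O(\epsilon)$. Letting $\epsilon\downarrow0$ gives $l^*\xi(0)=0$ for every real $\xi(0)$, a contradiction.

Therefore $|\operatorname{tr}(T_\tau(s)M)^k|\le N$ on the imaginary axis, for every $k$. This function is rational, stable and strictly proper, so the same bound holds at $s=\alpha$. Hence $\tau\in\Theta$.

*Step 2: the effect of $\tau$ does not depend on the controller.* We claim that for $\tau,\tau_0\in\Theta$,
$$T_\tau(\alpha)=T_{\tau_0}(\alpha)-(\tau-\tau_0)\chi H^{-1}\Delta H.\tag{6}$$
Apply the input $we^{\alpha t}$, $w\in\mathbb R^N$, to the loop with parameter $\tau$. There is exactly one solution proportional to $e^{\alpha t}$. Its amplitudes satisfy
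$$(\alpha I-A)e_i=B_1u_i+B_2bw_i .$$
Multiplying by $\ell'$ gives $v'e_i=|B_2'\ell|w_i$, and so $v'\zeta_i=|B_2'\ell|(Hw)_i$. Put
$$\tilde e_i=e_i+(\tau-\tau_0)|B_2'\ell|\,(H^{-1}\Delta Hw)_i\,a .$$
Since $(\alpha I-A)a=0$, the vectors $\tilde e_i$ satisfy the same plant equations, with the same $u$ and $w$. The corresponding relative states are $\tilde\zeta_i=(I+(\tau-\tau_0)\Delta_iE)\zeta_i$. Since $E^2=0$,
$$(I+\tau_0\Delta_iE)\tilde\zeta_i=(I+\tau\Delta_iE)\zeta_i .$$
The controller thus receives the same signal. So $\tilde e$, together with the unchanged controller state, is the exponential solution for the parameter $\tau_0$. Applying $\hat c'C$ gives (6).

*Step 3: the measure of $\Theta$.* Suppose $\Theta$ is nonempty. By (6), $T_\tau(\alpha)M=X_0+\tau X_1$ on $\Theta$, where $X_0$ is constant and $X_1=-\chi H^{-1}\Delta HM$ is similar to $-\chi\Delta\Gamma$.

Whenever $\operatorname{tr}X_1^k\ne0$, the polynomial $\operatorname{tr}(X_0+\tau X_1)^k$ has degree $k$ and leading coefficient $\operatorname{tr}X_1^k$. It is bounded in modulus by $N$ on $\Theta$. By Pólya's inequality, $\Theta$ has measure at most $4(N/|\operatorname{tr}X_1^k|)^{1/k}$. The lower limit of these bounds is $4/\rho(X_1)=4/(\chi\rho(\Delta\Gamma))$. ∎

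### 7.2 Proof of Lemma 1

Let $\rho_*$ be the maximum of $\rho(\Delta\Gamma)$ over the matchings and diagonal matrices allowed in the lemma.

Let $U$ be a set of followers that is independent in $\mathcal C$, and let the matching lie within $U$. Then $M=F_0$ is symmetric and supported on $U\times U$, and the corresponding block of $H$ is diagonal. Given $s_i\in[0,1]$ vanishing outside $U$, take $\Delta_i=s_i/H_{ii}$. Then $\Delta HM=\operatorname{diag}(s)M$. By transposition and a cyclic permutation of the factors,
$$\rho_*\ge\rho\big(\operatorname{diag}(s)MH^{-1}\big)=\rho\big(\operatorname{diag}(s)H^{-1}M\big).\tag{7}$$

*Step 1: the term $1/\lambda$.* Let $x$ be a unit eigenvector of $L$ for $\lambda$. Let $U$ be a maximal independent set of $\mathcal C$ containing a neighbour of the leader, so that $0\notin U$. Let $m$ be a median of $x$ on $U$. Match the smallest value of $x$ on $U$ with the largest, the second smallest with the second largest, and so on. Matched values lie on opposite sides of $m$, and an unmatched value equals $m$. Hence $x'Fx\ge\sum_{i\in U}(x_i-m)^2$.

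Assign each node outside $U$ to a neighbour in $U$, and each node of $U$ to itself. No edge is used twice, and each node of $U$ receives at most $h+1$ nodes. Since $x$ has mean zero,
$$1\le\sum_{i=0}^N(x_i-m)^2\le2\lambda+2(h+1)\,x'Fx .$$
For $e_i=x_i-x_0$ we have $e'Me=x'Fx$ and $e'He=\lambda$. So (7) with $s=\mathbf 1_U$ gives $\rho_*\ge x'Fx/\lambda$, and
$$1/\lambda\le2+2(h+1)\rho_* .\tag{8}$$

*Step 2: the large values of $g=L^+\mathbf 1_0$.* We have $Lg=\mathbf 1_0-\mathbf 1/(N+1)$ and $0\le g_0\le1/\lambda$. Also $\sum_ig_i^+=\|g\|_1/2$, where $g_i^+=\max(g_i,0)$. Colour the followers properly with at most $h+1$ colours. Some nonempty colour class $U$ satisfies
$$\sum_{i\in U}g_i^+\ge\frac{\|g\|_1/2-1/\lambda}{h+1}.$$
Let $k=\lfloor|U|/3\rfloor$. Let $U_1$ consist of $k$ nodes of $U$ with the largest values of $g$, and let $m$ now be the largest value of $g$ on $U\setminus U_1$.

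The vector with entries $\psi_i=\max(m-g_i,0)$ vanishes on at least $k+1$ nodes. Its mean satisfies $\bar\psi\ge\max(m,0)$. On every edge, $(\psi_i-\psi_j)^2\le-(\psi_i-\psi_j)(g_i-g_j)$. Therefore
$$\lambda(k+1)\bar\psi^2\le\lambda|\Pi\psi|^2\le\psi'L\psi\le-\psi'Lg\le\bar\psi .$$
Since $|U|\le3(k+1)$, it follows that $|U|\max(m,0)\le3/\lambda$. Consequently
$$\Sigma:=\sum_{i\in U_1}(g_i-m)\ge\sum_{i\in U}g_i^+-3/\lambda .$$

*Step 3: choosing partners for $U_1$.* We show that $\rho_*\ge\Lambda:=\Sigma-\sqrt2/\lambda$. We may assume $\Lambda>0$, so that $k\ge1$. The following extremal choice is in the spirit of Bang (1951).

Among the $k$-element subsets of $U\setminus U_1$, choose $U_2$ to maximize $f'L^+f$, where $f=\mathbf 1_{U_2}-\mathbf 1_{U_1}$. Put $y=L^+f$ and $U_3=U\setminus(U_1\cup U_2)$. Exchanging $j\in U_2$ for $i\in U_3$ changes the objective by $2(y_i-y_j)$ plus a nonnegative term. Hence $y_j\ge y_i$.

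Since $|U_3|\ge k$ and $|y|\le\sqrt{2k}/\lambda$, some $i\in U_3$ has $y_i\ge-\sqrt2/\lambda$. Moreover, $y_0=g'f\le-\Sigma$. As $Ly=f$, we obtain
$$(H^{-1}f)_j=y_j-y_0\ge\Lambda\qquad\text{for all }j\in U_2 .$$
Match $U_1$ with $U_2$ in any way, so that $M\mathbf 1_{U_2}=f$. Take $s_j=\Lambda/(H^{-1}f)_j$ on $U_2$, and $s_j=0$ elsewhere. Then $\operatorname{diag}(s)H^{-1}M\mathbf 1_{U_2}=\Lambda\mathbf 1_{U_2}$, and (7) gives $\rho_*\ge\Lambda$.

Steps 2 and 3 yield
$$\|g\|_1\le\frac2\lambda+2(h+1)\Big(\rho_*+\frac{3+\sqrt2}{\lambda}\Big).$$
Thus $t_0\le2(h+1)\rho_*+11(h+1)/\lambda$. By (8), this is at most $23(h+1)^2(1+\rho_*)$. ∎

### 7.3 Proof of Theorem 2

*(a)* Take $\mathcal G$ and $\Delta$ from Lemma 1, and suppose $K$ tolerates the mismatch $\delta$. The gains $K(I+\tau\Delta_iE)$ then track for all $|\tau|\le\delta$. Theorem 1 gives $\delta\rho(\Delta\Gamma)\le2/\chi$. Also $\delta<1$, because zero gains do not track when $\alpha\ge0$. Hence $\delta(1+\rho(\Delta\Gamma))\le1+2/\chi$, and Lemma 1 completes the proof.

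*(b)* Below, $c_0,\dots,c_3$ are positive constants depending only on the subsystem and $d$. Signal norms are taken over an arbitrary finite interval $[0,t]$. Terms written $O(|e(0)|)$ may depend on the graph and the gain, but not on $t$ or $\varphi$.

*Step 1: one subsystem.* By the bounded real lemma there are $P>0$, $\epsilon>0$ and $0<\gamma<1/(2d)$ such that, for all $x$ and $w$,
$$2x'P\big((A+B_1K_s)x+B_2w\big)\le\gamma^2|w|^2-|Cx|^2-2\epsilon|x|^2 .$$
Put $S=(B_1'PB_1)^{-1}B_1'P$, so that $SB_1=I$. For any solution of $\dot x=Ax+B_1u+B_2w$, let $\eta=x-B_1Sx$. Then $\eta'PB_1=0$, and therefore
$$\frac{d}{dt}\eta'P\eta=2\eta'P(A\eta+AB_1Sx+B_2w)\le\gamma^2|w|^2-|C\eta|^2-\epsilon|\eta|^2+c_0|Sx|^2 .$$
Integration shows that, whatever the input $u$,
$$\begin{aligned}\|Cx\|&\le\gamma\|w\|+c_1\big(\|Sx\|+|x(0)|\big),\\ \|x\|&\le c_1\big(\|w\|+\|Sx\|+|x(0)|\big).\end{aligned}\tag{9}$$

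*Step 2: the physical loop.* For a family of signals indexed by nodes, write $[f]=\sum_i\|f_i\|$. Let $\bar x=(\Pi\otimes I)x$. The coupling inputs $w_i=-\sum_jF_{ij}\varphi(\bar x_j)$ sum to zero, so (9) applies to each pair $\bar x_i,w_i$. The IQC gives $[w]\le2d\,[C\bar x]$. Since $2d\gamma<1$, summing (9) over the nodes gives
$$X:=[\bar x]+[w]\le c_2[S\bar x]+O(|e(0)|).\tag{10}$$

*Step 3: the communication loop.* Take $K=-kS$ with $k>0$, and $K_i=-k(S+E_i)$ with $\|E_i\|\le\delta\|S\|$. The signals $y_i=Se_i$ satisfy
$$\dot y=-k(H\otimes I)y-kf,\qquad f_i=E_i\zeta_i-k^{-1}S\big(Ae_i+B_2(w_i-w_0)\big).$$
Since $[\zeta]\le2h[\bar x]$ and $e_i=\bar x_i-\bar x_0$,
$$[f]\le\big(2h\delta\|S\|+c_3N/k\big)X.\tag{11}$$

Let $q(t)\in\mathbb R^{N+1}$ be $e^{-tH}\mathbf 1_j$, extended by zero at the leader. It is nonnegative and satisfies
$$\dot q=-Lq-\kappa(t)\mathbf 1_0,\qquad\kappa=-(Lq)_0\ge0.$$
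Its total mass falls from one to zero, so $\int_0^\infty\kappa=1$. Variation of constants and (1) give $\int_0^\infty\|\Pi q(t)\|_1dt\le6t_{\rm mix}$.

The impulse response from $f_j$ to $S\bar x$ is $-k\Pi q(kt)\otimes I$. Young's convolution inequality therefore gives
$$[S\bar x]\le6t_{\rm mix}[f]+O(|e(0)|).\tag{12}$$

Choose $\delta=1/(48c_2\|S\|h\,t_{\rm mix})$ and any $k\ge24c_2c_3Nt_{\rm mix}$. Then (10)–(12) give $X\le X/2+O(|e(0)|)$. So $\|e\|$ is bounded uniformly in $t$ and $\varphi$, and the gains track.

*(c)* By stabilizability, Step 1 applies with $B_2$ replaced by zero. Use the resulting $S$, and define $K_i$, $y$ and $f$ as in Step 3. Matched coupling can be absorbed into the control input, so (9) with $w=0$ applies to each $\zeta_i$. Hence
$$\|\zeta\|\le c_1\|(H\otimes I)y\|+O(|e(0)|).$$
As $H$ is symmetric and positive definite, $\|kH(sI+kH)^{-1}\|_\infty\le1$. Therefore $\|\zeta\|\le c_1\|f\|+O(|e(0)|)$. The IQC and the invertibility of $H$ give $\|f\|\le(\delta\|S\|+c'/k)\|\zeta\|$, where $c'$ depends on the subsystem and the graphs. Take $\delta=1/(4c_1\|S\|)$ and $k\ge4c_1c'$, and conclude as in (b). ∎

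### 7.4 Proof of Corollary 1

Part (i) follows from Theorem 2 and (2).

For (ii), let $n_i$ be the distance from node $i$ to the leader, and let $\bar n$ be the mean of the vector $\mathbf n=(n_i)$. The entries of $L\mathbf n$ have modulus at most $h$, and
$$(L\mathbf n)'L^+\mathbf 1_0=\mathbf n'\Pi\mathbf 1_0=-\bar n .$$
So $\|L^+\mathbf 1_0\|_1\ge\bar n/h$. At most $(h+1)^j$ nodes lie within distance $j$ of the leader, so $\bar n\gtrsim\log N$. Thus $t_0\gtrsim\max\{1/\lambda,\log N\}$, and (ii) follows from Theorem 2 and (1).

Part (iii) follows from (ii). For expanders use (1). For paths, cycles and grids use the standard estimates $t_{\rm mix}\asymp1/\lambda\asymp N^{2/D}$, with $D=1$ in the first two cases (Aldous and Fill, 2002). ∎

### 7.5 Proof of Corollary 2

By Step 1 of Section 7.1, tracking implies the Borel event that the uncoupled loop is stable and its transfer matrix $T$ satisfies $\rho(T(\alpha)M)\le1$.

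Condition on the matrices $K_i(I-vv')$. They determine the vectors $K_ia$, because $v'a=0$. They are independent of the stacked vector $(K_iv)_i$, which is Gaussian with covariance $\delta^2\|K\|^2I$.

Replacing $K_i$ by $K_i(I+\tau\Delta_iE)$ leaves the conditioning data unchanged and translates $(K_iv)_i$ by $\tau\eta$. Here $\eta=(\Delta_iK_ia)_i$ is nonzero almost surely. Condition also on the component of $(K_iv)_i$ orthogonal to $\eta$. The remaining parameter $\tau$ is Gaussian with standard deviation $\delta\|K\|/|\eta|$.

By Step 3 of Section 7.1, the event has conditional probability at most
$$\frac{4}{\chi\rho(\Delta\Gamma)}\cdot\frac{|\eta|}{\sqrt{2\pi}\,\delta\|K\|}.$$
Finally, $\mathbb E|\eta|^2\le N\|K\|^2(1+p\delta^2)$ and $4/\sqrt{2\pi}<2$. ∎

### 7.6 Proof of Theorem 3

Let $\nu$ be the least even integer not below $22N^{1/4}$. Put
$$\vartheta=\pi\nu/N,\qquad\mu=2-2\cos\vartheta,\qquad\Delta_j=\cos\big((j-\tfrac12)\vartheta\big).$$
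The vector $(\Delta_j)$ is an eigenvector of the Laplacian of the follower path, with eigenvalue $\mu$. For large $N$, $\vartheta^2/2\le\mu\le\vartheta^2$. Writing $j^*=N+1-j$, we have $\Delta_{j^*}=\Delta_j$.

Join $k$ to $k^*$ physically for each $k$ in
$$\mathcal K=\{k:2\le k\le N/4,\ \Delta_k\ge1/2\}.$$
Since $\vartheta\to0$ and $N\vartheta\to\infty$, we have $|\mathcal K|/N\to1/12$. Let $V$ have columns $\mathbf 1_{k^*}-\mathbf 1_k$, $k\in\mathcal K$. Then $M=VV'$ and $V'V=2I$, so $q_1,q_2\le\|M\|=2$.

*Step 1: feasible initial solutions.* Put $r_0=1/(9\sqrt N)$ and, for $r\in[r_0,3r_0]$,
$$Y(r)=\epsilon\begin{bmatrix}r&-1\\-1&2/r_0\end{bmatrix}>0,\qquad\pi_1=\pi_2=8/\epsilon .$$
Divide the left side of (5) by $\epsilon$, and let $\epsilon\downarrow0$ with $N$ fixed. The $(1,1)$ entry is at most
$$-2+1+8Nr^2+O(\epsilon)\le-1/9+O(\epsilon).$$
The off-diagonal entries stay bounded, and the $(2,2)$ entry tends to $-\infty$, uniformly in $r$. So one small $\epsilon$ makes (5) hold for all $r\in[r_0,3r_0]$.

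Give follower $j$ the initial solution $Y(r_0(2-\Delta_j))$. After $t$ rounds it holds $Y(r_j)$, where
$$r_j=r_0(2-a_t\Delta_j),\qquad a_t=(1-\beta\mu)^t .$$
Its gain is a negative multiple of $[\,1\ \ r_j\,]$. By Bernoulli's inequality, $a_t\ge1/2$ whenever $t\le\vartheta^{-2}$. Note that $\vartheta^{-2}\ge cN^{3/2}$ for an absolute constant $c>0$.

*Step 2: a large eigenvalue.* Let $X=V'H^{-1}\Delta HV$. Since $(H^{-1})_{ij}=\min(i,j)$, column $k$ of $H^{-1}V$ is the vector
$$g_j=\min(j,k^*)-\min(j,k).$$
Hence $X_{kl}=(H\Delta g)_{l^*}-(H\Delta g)_l$. For $2\le j\le N-1$,
$$(H\Delta g)_j=\mu\Delta_jg_j+\Delta_{j-1}(g_j-g_{j-1})-\Delta_{j+1}(g_{j+1}-g_j).$$
The first term contributes $\mu\Delta_l\big(N+1-2\max(k,l)\big)\ge\mu N/4$ to $X_{kl}$. The other two terms contribute at least $-4\vartheta$, as follows.

- If $l\ne k$, then $g$ has constant slope $0$ or $1$ around each of $l$ and $l^*$, and $|\Delta_{j-1}-\Delta_{j+1}|\le2\vartheta$.
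- If $l=k$, they contribute $2\Delta_{k+1}\ge1-2\vartheta$.

Thus, for large $N$, every entry of $X$ is at least $\vartheta^2N/16$, and $|\mathcal K|\ge N/16$. The Perron eigenvalue of $X$ is therefore at least $\vartheta^2N^2/256\ge\nu^2/26$.

*Step 3: an equilibrium.* The nonzero eigenvalues of $W=H^{-1}\operatorname{diag}(r_j)HM$ are those of
$$V'H^{-1}\operatorname{diag}(r_j)HV=r_0(4I-a_tX).$$
For $t\le\vartheta^{-2}$ and large $N$, one of them is real and at most $r_0(4-\nu^2/52)<-1$. Write it as $-1/\theta$, where $0<\theta<1$, and let $z$ be a corresponding real eigenvector of $W$.

Take $\varphi(y)=\theta Cy$ and $e_j=(z_j,\ \theta(Mz)_j)'$. Then
$$[\,1\ \ r_j\,]\zeta_j=(Hz)_j+\theta r_j(HMz)_j=0,$$
so $u=0$. Substitution in (3) gives $\dot e=0$. The error is therefore constant and nonzero, and the cost is infinite. ∎
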